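# Boosting with adversarial bandits at the rate of full search

Claude

*Autonomous unpublished manuscript*

## Abstract

Busa-Fekete and Kégl (2010) accelerate AdaBoost.MH by splitting the base classifiers into $M$ subsets and letting a bandit choose the subset to be searched in each iteration. Their weak-to-strong-learning theorem requires a single subset to supply an edge $\rho$ under every weighting, and its bound contains a term of order $M^2\log^2M/\rho^8$. We remove this requirement and determine the optimal bound. Let $T_0$ be the classical iteration bound of AdaBoost.MH with full search, and suppose that $k$ unknown subsets supply the edge jointly. At any fixed confidence, $(1+\varepsilon)T_0+O_\varepsilon\big(M\min\{k,1/\rho,T_0^{1/3}\}\big)$ single-subset searches give zero training error. We prove that both the leading constant and the order of the additive term are optimal. Under the ordinary weak-learning assumption, searching one subset out of $M=o(T_0^{2/3})$ therefore leaves the iteration bound asymptotically unchanged. For fixed $k$ and arbitrary base learners, we also show that deterministic selection has complexity $\Theta(T_0+MT_0^{1-1/k})$.

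## 1. Introduction

AdaBoost (Freund & Schapire, 1997) spends most of its time looking for base classifiers. Consider its multi-class version AdaBoost.MH (Schapire & Singer, 1999) on $n\ge2$ examples and $K\ge2$ classes, and put

$$L=\log\big(n\sqrt{K-1}\big),\qquad T_0=\frac{2L}{\rho^2}.$$

If the base learner always finds an edge of at least $\rho$, the training error is zero once the number of iterations exceeds $T_0$. When the base classifiers form $M$ subsets, for instance one per feature, this amounts to about $MT_0$ subset searches.

Several methods search only some of the subsets in each iteration. LazyBoost (Escudero et al., 2000) draws them at random, and Busa-Fekete and Kégl (2009) select them with a stochastic bandit. With the adversarial bandit Exp3.P (Auer et al., 2002), Busa-Fekete and Kégl (2010, Theorem 1) obtained zero training error, with probability $1-\delta$, after

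$$\max\Big(\log^2\frac M\delta,\ \Big(\frac{4C_M}{\rho^2}\Big)^4,\ 2T_0\Big),\qquad C_M=\sqrt{32M}+\sqrt{27M\log M}+16, \tag{1}$$

iterations. They assume that one fixed subset yields edge $\rho$ under every weighting. For decision stumps with one subset per feature, a single feature must then suffice to classify the whole sample. Random and bandit-driven selection were later analyzed for smooth loss minimization (Salehi et al., 2018; Lu & Mazumder, 2020).

The closest results without a single good subset concern the maximum of $M$ losses. Shalev-Shwartz and Wexler (2016) play a variant of Exp3 against a learner whose total loss is at most $B$, and reach accuracy $\epsilon$ in $O((B+M\log(M/\delta))/\epsilon)$ rounds. For Lipschitz convex losses on a Euclidean ball, Carmon et al. (2021) and Asi et al. (2021) showed that the oracle complexity is $M\epsilon^{-2/3}+\epsilon^{-2}$ up to polylogarithmic factors. Carmon et al. (2024) extended the underlying acceleration method to smooth losses on the simplex. The best edge in a subset is a convex function of the weights, so these results anticipate the power $\rho^{-2/3}$ that appears below. They rely on convexity, do not identify a leading constant, and have bounds that do not improve when only a few of the losses matter.

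We show that, apart from a confidence term, the optimal number of subset searches is

$$(1\pm\varepsilon)\,T_0+\Theta_\varepsilon(MH),\qquad H=\min\Big\{k,\ \frac1\rho,\ T_0^{1/3}\Big\}, \tag{2}$$

where $k$ is the number of subsets that supply the edge together. The assumption behind (1) is the case $k=1$. For a base learner that optimizes within its subset, the ordinary weak-learning assumption is the case $k=M$. The upper bound allows arbitrary base learners, and the algorithm is told none of $k$, $\rho$, $\delta$ or the horizon. The lower bound holds even for exact base learners, when $\rho$ is small and $n$ is polynomially large in $M/\rho$.

Section 2 recalls AdaBoost.MH and introduces the weak-learning condition. Section 3 gives the algorithm and the upper bound. Section 4 proves the matching lower bound and settles the deterministic case. Section 5 lists what remains open.

## 2. AdaBoost.MH

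Let $y_{i,\ell}=1$ if $\ell$ is the class of $\mathbf x_i$, and $y_{i,\ell}=-1$ otherwise. A base classifier has the form $\mathbf v\varphi(\cdot)$, with $\mathbf v\in\{\pm1\}^K$ and $\varphi$ taking values in $\{\pm1\}$. A *weighting* $\mathbf W=[w_{i,\ell}]$ is a probability distribution on the pairs $(i,\ell)$. The *edge* of the classifier under $\mathbf W$ is

$$\gamma=\sum_{i,\ell}w_{i,\ell}\,v_\ell\,\varphi(\mathbf x_i)\,y_{i,\ell}.$$

We take the edges of returned classifiers to be nonnegative, since $\mathbf v$ can be negated.

The initial weight $w^{(1)}_{i,\ell}$ is $1/(2n)$ for the correct class and $1/(2n(K-1))$ for the others. Iteration $t$ obtains a base classifier with edge $\gamma^{(t)}$ under $\mathbf W^{(t)}$ and adds it to the vote $\mathbf f$ with coefficient $\frac12\log\frac{1+\gamma^{(t)}}{1-\gamma^{(t)}}$. The next weights are proportional to $w^{(1)}_{i,\ell}e^{-f_\ell(\mathbf x_i)y_{i,\ell}}$. We stop when the training error is zero, counting ties as errors. A classifier with edge 1 makes no error and is returned at once.

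Write $\psi(\gamma)=-\log\sqrt{1-\gamma^2}\ge\gamma^2/2$. After $N$ iterations (Schapire & Singer, 1999),

$$\sum_{i,\ell}w^{(1)}_{i,\ell}e^{-f_\ell(\mathbf x_i)y_{i,\ell}}=\exp\Big(-\sum_{t=1}^N\psi(\gamma^{(t)})\Big).$$

A misclassified example contributes at least $e^{-L}$ to the left side, by the AM–GM inequality applied to its correct class and a class scoring at least as high. Therefore

$$\text{if the error is nonzero after $N$ iterations, then }\ \sum_{t=1}^N\psi(\gamma^{(t)})\le L. \tag{3}$$

### 2.1. The weak-learning condition

Let $\mathcal H_1,\dots,\mathcal H_M$ be sets of base classifiers, possibly overlapping. A *base learner* is any map that takes a pair $(j,\mathbf W)$ to a classifier in $\mathcal H_j$. We denote the edge of this classifier by $\gamma_j(\mathbf W)\in[0,1]$. One evaluation of the map is a *call*. The base learner is *exact* if it always maximizes the edge over $\mathcal H_j$.

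**Definition 1.** For $1\le k\le M$ and $0<\rho\le1$, the *$(k,\rho)$-condition* holds if there is a probability vector $\mathbf q\in\mathbb R^M$, with at most $k$ nonzero entries, such that

$$\sum_{j=1}^Mq_j\,\gamma_j(\mathbf W)\ge\rho\qquad\text{for every weighting }\mathbf W. \tag{4}$$

For $k=1$ this is the assumption of Busa-Fekete and Kégl (2010).

For an exact base learner, the condition says precisely that some union of $k$ subsets contains, for every weighting, a classifier with edge at least $\rho$. That (4) implies this is immediate. The converse is the minimax argument of Freund and Schapire (1996). The classifiers induce finitely many sign patterns on the sample, so some distribution on the union has expected edge at least $\rho$ under every weighting. Assign each classifier in its support to one of the $k$ subsets containing it, and let $q_j$ be the mass assigned to $\mathcal H_j$. Then (4) holds.

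If the base learner attains only a fraction $\kappa$ of the best edge in its subset, the same argument gives the $(k,\kappa\rho)$-condition.

## 3. Selecting the subsets with a multi-armed bandit

Section 3.1 describes the bandit, and Section 3.2 proves two inequalities needed for its analysis. The main theorem follows in Section 3.3. Section 3.4 draws the consequences for the choice of the subsets.

### 3.1. The algorithm

As in Busa-Fekete and Kégl (2010), each subset is an arm, and the reward is the capped value of $\psi(\gamma^{(t)})$. We make two changes. The cap is proportional to $L/M$, and Exp3.P is replaced by the quadratic implicitly normalized forecaster (INF) of Audibert and Bubeck (2009), mixed with uniform exploration. By (3), the total reward collected before the last iteration is at most $L$. This is why the parameters can be fixed without knowing the horizon.

> **AdaBoost.MH.INF**$(\lambda)$
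>
> 1. Set $\eta\leftarrow\lambda^2L^2/M$, $\ c\leftarrow\lambda^{5/2}L/M$, and $G_j\leftarrow0$ for all $j$.
> 2. For $t=1,2,\dots$, until the training error is zero:
>    - Find $z>\max_jG_j$ with $\sum_j\eta/(z-G_j)^2=1$.
>    - Set $x_j\leftarrow\eta/(z-G_j)^2$ and $p_j\leftarrow(1-\lambda)x_j+\lambda/M$ for all $j$.
>    - Draw $J$ from $\mathbf p$, call the base learner on $(J,\mathbf W^{(t)})$, and make the AdaBoost.MH step.
>    - Set $r^{(t)}\leftarrow\min\{c,\psi(\gamma^{(t)})\}$ and $G_J\leftarrow G_J+r^{(t)}/p_J$.

*Figure 1.* The boosting algorithm. Its only tuning parameter is the exploration rate $\lambda\in(0,1/10]$. The number $z$ exists and is unique, because the sum decreases continuously from $\infty$ to $0$.

### 3.2. Two inequalities

The first inequality bounds the estimated reward of every arm by the reward actually collected. It holds on every run.

**Lemma 1.** *After $N$ iterations,*

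$$\max_jG_j\le2\lambda L+(1-\lambda)^{-2}\sum_{t=1}^Nr^{(t)}.$$

*Proof.* Define

$$\Psi(\mathbf G)=\min_{z>\max_jG_j}\Big(z+\sum_j\frac{\eta}{z-G_j}\Big).$$

The minimizer is the $z$ of Figure 1. We have $\Psi(\mathbf G)\ge\max_jG_j$ and $\Psi(\mathbf 0)=2\sqrt{\eta M}=2\lambda L$.

Consider one iteration. Put $d=z-G_J=\lambda L/\sqrt{Mx_J}$ and $u=r^{(t)}/p_J$. By AM–GM,

$$p_J\ge2\sqrt{\lambda(1-\lambda)x_J/M}\ge\sqrt{\lambda x_J/M},$$

so $u\le c\sqrt{M/(\lambda x_J)}=\lambda d$. The old $z$ thus remains admissible after the update, and $\Psi$ grows by at most

$$\frac\eta{d-u}-\frac\eta d=\frac{\eta u}{d(d-u)}\le\frac{x_Ju}{1-\lambda}\le\frac{r^{(t)}}{(1-\lambda)^2}.$$

Summing over the iterations proves the claim. □

The second inequality is a standard martingale form of the Chernoff bound.

**Lemma 2.** *Let $X_1,\dots,X_N\in[0,b]$ be an adapted sequence with conditional means $m_t$, and let $0<\theta\le1$. With probability at least $1-\delta$,*

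$$(1-\theta/2)\sum_tm_t\le\sum_tX_t+\frac b\theta\log\frac1\delta.$$

*Proof.* For $0\le y\le\theta$ we have $e^{-y}\le1-(1-\theta/2)y$. Hence the partial products of $\exp\big(\frac\theta b[(1-\theta/2)m_t-X_t]\big)$ form a supermartingale starting at 1. Apply Markov's inequality. □

### 3.3. A weak-to-strong-learning result

**Theorem 1.** *Suppose that the $(k,\rho)$-condition holds, and let $H=\min\{k,1/\rho,T_0^{1/3}\}$. For every $\lambda\in(0,1/10]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, AdaBoost.MH.INF$(\lambda)$ reaches zero training error within*

$$T=(1+7\lambda)\,T_0+\frac{2MH}{\lambda^{7/2}}+\frac{2M}{\lambda^2}\log\frac2\delta \tag{5}$$

*iterations, each of which makes one call.*

*Proof.* Let $r_j^{(t)}=\min\{c,\psi(\gamma_j(\mathbf W^{(t)}))\}$ be the reward that arm $j$ would give in iteration $t$. It is determined before the arm is drawn.

We compare the algorithm with a fixed mixture $\mathbf q'$ of arms. If $H=k$, let $\mathbf q'=(1-\lambda)\mathbf q+\lambda\mathbf u$, where $\mathbf u$ is uniform on the support of $\mathbf q$. Otherwise let $\mathbf q'=\mathbf q$. Put

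$$s_t=\sum_jq'_jr_j^{(t)},\qquad\mu=\min\Big\{\frac{(1-\lambda)\rho^2}2,\ \frac{\lambda c}H\Big\},$$

and call iteration $t$ *good* if $s_t\ge\mu$. Let $N=\lfloor T\rfloor$, and let $\mathcal E$ be the event that the error is nonzero after $N$ iterations. We count the good iterations and the other iterations among the first $N$. The random variables $X_t$ and $Y_t$ below are set to zero once the algorithm has stopped.

*Step 1: the number of good iterations.* In a good iteration put

$$X_t=\frac\mu{s_t}\cdot\frac{q'_Jr_J^{(t)}}{p_J},$$

and otherwise put $X_t=0$. Since $q'_Jr_J^{(t)}\le s_t$ and $p_J\ge\lambda/M$, we have $0\le X_t\le\mu M/\lambda$. In a good iteration the conditional mean of $X_t$ is $\mu$. On $\mathcal E$, Lemma 1 and (3) give

$$\sum_tX_t\le\sum_jq'_jG_j\le\big(2\lambda+(1-\lambda)^{-2}\big)L.$$

Apply Lemma 2 with $\theta=\lambda$. On $\mathcal E$, outside an event of probability at most $\delta/2$, the number of good iterations satisfies

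$$N_{\rm good}\le A\,\frac L\mu+\frac{M\log(2/\delta)}{\lambda^2(1-\lambda/2)},\qquad A=\frac{2\lambda+(1-\lambda)^{-2}}{1-\lambda/2}\le1.52.$$

The function $A/(1-\lambda)$ is convex in $\lambda$, because its power series has nonnegative coefficients. It equals 1 at $\lambda=0$ and is below $1.7$ at $\lambda=1/10$, so it is at most $1+7\lambda$. Also $L/\mu\le T_0/(1-\lambda)+MH\lambda^{-7/2}$. Consequently

$$N_{\rm good}\le(1+7\lambda)T_0+\frac{1.52\,MH}{\lambda^{7/2}}+\frac{1.06\,M}{\lambda^2}\log\frac2\delta. \tag{6}$$

*Step 2: if $H=k$, every iteration is good.* If some arm in the support of $\mathbf q$ has reward $c$, then $s_t\ge\lambda c/k$. Otherwise none of these rewards is capped, and Jensen's inequality with (4) gives

$$s_t\ge\frac{1-\lambda}2\sum_jq_j\gamma_j(\mathbf W^{(t)})^2\ge\frac{(1-\lambda)\rho^2}2.$$

*Step 3: if $H<k$, an iteration is good whenever all $M$ edges are at most $H\rho$.* Let $a=\min\{\rho,\ c/(H\rho)\}$. For $0\le\gamma\le H\rho$, the quantity $a\gamma-a^2/2$ is at most $\gamma^2/2$ and at most $c$. It is therefore a lower bound on the reward. Averaging with (4),

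$$s_t\ge a\rho-\frac{a^2}2\ge\frac{a\rho}2=\min\Big\{\frac{\rho^2}2,\ \frac c{2H}\Big\}\ge\mu.$$

In particular, every iteration is good if $H=1/\rho$.

*Step 4: the remaining iterations.* Only the case $H=T_0^{1/3}<k$ is left. Let $Y_t$ be the indicator of $\gamma^{(t)}>H\rho$. In an iteration that is not good, some arm has such an edge by Step 3, so the conditional mean of $Y_t$ is at least $\lambda/M$. On $\mathcal E$, (3) gives

$$\sum_tY_t\le\frac{2L}{H^2\rho^2}=\frac{T_0}{H^2}=H.$$

Apply Lemma 2 with $\theta=b=1$. On $\mathcal E$, outside another event of probability at most $\delta/2$,

$$N-N_{\rm good}\le\frac{2M}\lambda\Big(H+\log\frac2\delta\Big). \tag{7}$$

In the other cases the left side of (7) is zero.

Adding (6) and (7) and using $\lambda\le1/10$, we obtain

$$N\le(1+7\lambda)T_0+\frac{1.53\,MH}{\lambda^{7/2}}+\frac{1.26\,M}{\lambda^2}\log\frac2\delta<T-1.$$

This contradicts $N=\lfloor T\rfloor$. Hence $\mathcal E$ is contained in the union of the two exceptional events. □

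**Remark 1** For $k=1$ and $\lambda=1/10$, the bound (5) is smaller than (1) for all values of the parameters. Denote (1) by $U$. Treating $M\le8$ and $M>8$ separately shows that $C_M^2\ge128M$. Thus $\sqrt U\ge2048M$, and also $\sqrt U\ge\log(1/\delta)$ and $U\ge2T_0$. It follows that

$$T\le1.7\,T_0+6464M+200M\log(1/\delta)\le0.95\,U.$$

The term of order $M^2\log^2M/\rho^8$ has become $O(M)$.

**Remark 2** The algorithm uses neither $k$ nor $\rho$, so (5) holds for the most favorable pair satisfying Definition 1. The trade-off between a few subsets with a small edge and many subsets with a larger edge does not have to be made in advance.

**Remark 3** Playing a bandit against a learner with a bounded total loss is also the approach of Shalev-Shwartz and Wexler (2016), and removing $\log M$ by a polynomial potential is due to Audibert and Bubeck (2009). The term $Mk$ resembles the cost of the reweighting algorithm of Clarkson (1995), whose number of passes is governed by the size of an optimal basis.

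### 3.4. Choosing the subsets

Fix $\delta$. If $MH=o(T_0)$, letting $\lambda$ tend to zero slowly in (5) gives $T=(1+o(1))T_0$. This covers $M=o(T_0^{2/3})$ and $M=o(L/\rho)$ for every $k$, as well as $M=o(T_0/k)$. In these regimes, the worst-case number of subset searches is smaller than that of full search by a factor $(1-o(1))M$.

For example, take decision stumps on $d$ features, with one subset per feature. If the stumps on $k$ unknown features satisfy the ordinary weak-learning assumption, then $(1+\varepsilon)T_0+O_\varepsilon(dk)$ single-feature searches suffice, where the bound for full search is about $dT_0$.

## 4. Lower bounds

The lower bounds use two classes, so $L=\log n$, and vote vectors $\pm(1,-1)$. A base classifier is then a sign vector $\mathbf a\in\{\pm1\}^n$ recording where it is correct. A weighting is a probability vector $\mathbf w\in\mathbb R^n$, and the edge is $\langle\mathbf w,\mathbf a\rangle$.

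A *booster* knows $n,M,k,\rho$ and accesses the subsets only through calls $(j,\mathbf w)$, which it may choose adaptively and at random. It outputs any real linear combination of the returned vectors. It *succeeds* if this combination is positive in every coordinate.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $1\le k\le M$, $0<\rho\le1/C$ and $n\ge(M/\rho)^C$. Suppose that a booster makes at most $Q$ calls and succeeds with probability at least $1/2$ on every instance that has an exact base learner and satisfies the $(k,\rho)$-condition. Then*

$$Q\ge(1-\varepsilon)\,T_0+\frac{\varepsilon}{640}\,MH.$$

Section 4.1 shows that $Q\ge(1-\varepsilon/2)T_0$, and Section 4.2 shows that $Q\ge MH/320$. Averaging the two bounds with weights $1-\varepsilon/2$ and $\varepsilon/2$ proves the theorem. Both parts use the following lemma.

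**Lemma 3.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^D$, with $P(\langle\theta,Z_1\rangle\le0)\ge p>0$ for every $\theta\in\mathbb R^D$. With probability at least $1-4(2n+1)^De^{-np/16}$, every $\theta$ satisfies $\langle\theta,Z_i\rangle\le0$ for at least $np/2$ indices $i$.*

*Proof.* Let $P_n$ be the empirical measure. For a class of sets with growth function $\Pi$, the relative deviation inequality (Anthony & Shawe-Taylor, 1993) states that

$$\Pr\Big(\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}>\tau\Big)\le4\,\Pi(2n)\,e^{-n\tau^2/4}.$$

Homogeneous halfspaces have VC dimension $D$, so $\Pi(2n)\le(2n+1)^D$. Take $\tau=\sqrt p/2$. □

### 4.1. The leading term

That a vote may need about $T_0$ terms goes back to Freund (1995) for adversarial weak learners. Klein and Young (2015) used random matrices to prove bounds of the same order. We give a proof of the form needed here.

**Lemma 4.** *For every $\zeta\in(0,1/2]$ there is a constant $C'$ such that the following holds whenever $0<\sigma\le1/4$ and $n\ge\sigma^{-C'}$. There are $N=\lceil4L/(\zeta\sigma)^2\rceil$ sign vectors whose average is at least $\sigma$ in every coordinate, while every everywhere positive linear combination uses at least*

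$$\frac{(1-\zeta)L}{\psi((1+\zeta)\sigma)}-2$$

*of them.*

*Proof.* Draw all entries independently with mean $\sigma'=(1+\zeta)\sigma$. By Hoeffding's inequality, the average is at least $\sigma$ in every coordinate with probability at least $1-1/n$.

Let $D\le N$ be the largest even integer not exceeding $(1-\zeta)L/\psi(\sigma')$, and fix $D$ of the vectors. At least $2^D/(D+1)$ points of $\{\pm1\}^D$ have coordinate sum zero. Each has probability $2^{-D}e^{-D\psi(\sigma')}\ge2^{-D}n^{\zeta-1}$. These points come in opposite pairs, so at least half of them lie in any closed homogeneous halfspace. Lemma 3 therefore applies with $p=n^{\zeta-1}/(2(N+1))$.

The probability that some $D$ of the vectors have an everywhere positive combination is thus at most

$$2^N\cdot4(2n+1)^N\exp\Big(-\frac{n^\zeta}{32(N+1)}\Big).$$

For large $C'$, the number $n\ge4^{C'}$ is large and $N\le n^{\zeta/4}$. This probability is then below $1/2$, so the required vectors exist. □

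Take $\sigma=\rho$, and let every $\mathcal H_j$ consist of these vectors and their negatives. An exact base learner satisfies the $(1,\rho)$-condition, and hence the $(k,\rho)$-condition. Each call returns one vector, and $\psi(\gamma)=(1+O(\gamma^2))\gamma^2/2$. Choosing $\zeta$ small and then $C$ large gives $Q\ge(1-\varepsilon/2)T_0$.

### 4.2. The cost of finding the useful subsets

We hide the links of a chain in random subsets, as Carmon et al. (2021) do for convex functions on a Euclidean ball. Two further difficulties arise here. The links must be built from sign vectors, and a booster could expose them by concentrating its weights on a few examples. We deal with the second by adding nearly useless classifiers that win on concentrated weightings. Karbasi and Larsen (2024) use a related device.

**The instance.** Put

$$m=\lceil H/20\rceil,\qquad S=2\lfloor1/(2\rho)\rfloor,\qquad\beta=2m/S,\qquad s=\lceil n^{0.6}\rceil.$$

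For large $C$ we have

$$m\le\min\Big\{k,\ \frac1{4\rho},\ \frac{T_0^{1/3}}{10}\Big\},\qquad\frac1{2\rho}\le S\le\frac1\rho,\qquad\beta\le4m\rho\le1,\qquad\frac M\rho\le n^{0.01}.$$

Suppose, for a contradiction, that $Q\le mM/16$. In particular $Q\le n^{0.01}$. Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in the other parameters.

Identify $\mathbb Z_{2S}$ with $\{0,\dots,2S-1\}$. For a multiple $g\in[-1,1]$ of $1/S$ and $u\in\mathbb Z_{2S}$, let $\chi(g,u)=1$ if $u<S(1+g)$, and $\chi(g,u)=-1$ otherwise. The average of $\chi(g,u)$ over $u$ is $g$.

For each example $i$, draw uniform signs $\xi_1(i),\dots,\xi_{m-1}(i)$ and uniform offsets $\nu_0(i),\dots,\nu_m(i)\in\mathbb Z_{2S}$, all independently. Set $\xi_0(i)=-\beta$ and $\xi_m(i)=0$. For $1\le t\le m$ and $u\in\mathbb Z_{2S}$, define

$$g_t(i)=\frac{\xi_t(i)-\xi_{t-1}(i)}2,\qquad a_{t,u}(i)=\chi\big(g_t(i),\nu_t(i)+u\big),\qquad a_0(i)=\chi\big(0,\nu_0(i)\big).$$

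Each $g_t(i)$ lies in $[-1,1]$ and is a multiple of $1/S$, because $S$ is even.

The $t$th link is $\mathcal A_t=\{\pm\mathbf a_{t,u}:u\in\mathbb Z_{2S}\}$. Let $\mathcal B$ be the set of sign vectors within Hamming distance $s$ of $\mathbf a_0$ or $-\mathbf a_0$. Draw $\pi(1),\dots,\pi(m)$ independently and uniformly from $\{1,\dots,M\}$, and put

$$\mathcal H_j=\mathcal B\cup\bigcup_{t:\,\pi(t)=j}\mathcal A_t.$$

The base learner is exact. It breaks ties in the order $\mathcal B,\mathcal A_1,\dots,\mathcal A_m$, and lexicographically within each of these sets.

In every coordinate, the average of all the vectors $\mathbf a_{t,u}$ is $\frac1m\sum_tg_t(i)=\beta/(2m)=1/S\ge\rho$. These vectors lie in at most $k$ subsets, so the $(k,\rho)$-condition always holds.

**Step 1: $\mathcal B$ hides independent sign vectors.** Fix $\mathbf w$, and let $\mathrm{top}(\mathbf w)$ be the sum of its $s$ largest entries. Consider the two vectors that equal $+1$ on these $s$ coordinates and $\pm\mathbf a_0$ elsewhere. Both belong to $\mathcal B$, and their average edge is $\mathrm{top}(\mathbf w)$. So the best edge in $\mathcal B$ is at least $\mathrm{top}(\mathbf w)$.

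Let $\omega$ be the $s$th largest entry of $\mathbf w$. Every sign vector $\mathbf a$ satisfies

$$|\langle\mathbf w,\mathbf a\rangle|\le\mathrm{top}(\mathbf w)-s\omega+\Big|\sum_i\min(w_i,\omega)\,a(i)\Big|.$$

For a uniformly random $\mathbf a$, Hoeffding's inequality gives

$$\Pr\big(|\langle\mathbf w,\mathbf a\rangle|>\mathrm{top}(\mathbf w)\big)\le2e^{-s^2/(2n)}. \tag{8}$$

If $\omega=0$, this probability is zero.

**Step 2: the links are found in order.** Run the booster against a *truncated* learner that keeps a level $\ell$, initially 0. It answers a call $(j,\mathbf w)$ as the exact learner would if all links $\mathcal A_t$ with $t\ge\ell+2$ were removed. Afterwards it raises the level by one if $\ell<m$ and $j=\pi(\ell+1)$.

Fix the index of a call and a value $\ell$. Whether this call is made at level $\ell$, and if so its weighting, are determined by the booster's random bits, $\pi$, $\mathbf a_0$, and $(\xi_t,\nu_t)_{t\le\ell}$. Indeed, as long as the level has not exceeded $\ell$, no answer has involved a link beyond $\mathcal A_\ell$.

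For $t\ge\ell+2$, the vector $\mathbf a_{t,u}$ depends only on $\xi_{t-1},\xi_t,\nu_t$, so it is independent of those variables. Its coordinates are independent signs with mean $\mathbb E\,g_t(i)=0$. Thus (8) applies to it. By a union bound and the tie-breaking rule, the truncated and exact learners give identical answers throughout the run, except with probability at most

$$4QSm\,e^{-s^2/(2n)}=o(1).$$

**Step 3: the last link is usually missed.** In the truncated run, at level $\ell<m$, the index $\pi(\ell+1)$ is conditionally uniform on the subsets not yet called at that level. A call preceded by fewer than $M/2$ calls at its level therefore raises the level with conditional probability at most $2/M$. At most $2Q/M$ levels can receive more than $M/2$ calls.

The expected final level is consequently at most $4Q/M\le m/4$. By Markov's inequality, level $m$ is reached with probability at most $1/4$. If it is not reached, every answer belongs to $\mathcal B\cup\mathcal A_1\cup\dots\cup\mathcal A_{m-1}$.

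**Step 4: the last link is needed.** Let

$$Z_i=\big(a_0(i),\ (a_{t,u}(i))_{1\le t<m,\ u\in\mathbb Z_{2S}}\big).$$

These vectors are i.i.d., of dimension $D\le2Sm\le n^{0.02}$. We bound $P(\langle\theta,Z\rangle\le0)$ from below by a change of measure, dropping the index $i$.

Let $P^*$ be the law under which $\xi_1,\dots,\xi_{m-1}$ are independent signs with mean $-\beta$, the offsets being unchanged. Realize these signs as $\xi_t=\chi(-\beta,z_t)$, with independent uniform $z_t\in\mathbb Z_{2S}$. For each pair $(u',u'')\in\mathbb Z_{2S}^2$, add $u'$ to all the $z_t$ and $u''$ to all the offsets. This produces $4S^2$ copies of $Z$, each distributed as under $P^*$.

The sum of these copies is zero. Averaging over $u''$ turns $a_0$ into 0 and $a_{t,u}$ into $g_t$. Averaging over $u'$ then turns $g_t$ into $(-\beta+\beta)/2=0$ for every $t<m$. For each $\theta$, at least one copy thus satisfies $\langle\theta,Z\rangle\le0$, and so

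$$P^*(\langle\theta,Z\rangle\le0)\ge\frac1{4S^2}\ge\frac{\rho^2}4.$$

The density of $P^*$ with respect to $P$ is $\prod_{t=1}^{m-1}(1-\beta\xi_t)$. Its second moment under $P$ is $(1+\beta^2)^{m-1}\le e^{16m^3\rho^2}\le n^{0.032}$. By the Cauchy–Schwarz inequality,

$$P(\langle\theta,Z\rangle\le0)\ge\frac{\rho^4}{16}\,n^{-0.032}\ge n^{-0.1}.$$

By Lemma 3, with probability $1-o(1)$, every linear combination of $\mathbf a_0$ and the first $m-1$ links is nonpositive on at least $n^{0.9}/2$ examples.

If level $m$ is not reached, the booster's output agrees with such a combination outside at most $Qs\le2n^{0.61}<n^{0.9}/2$ examples. This is because each answer from $\mathcal B$ differs from $\pm\mathbf a_0$ in at most $s$ places. The booster then fails.

Its success probability on the random instance is therefore at most $1/4+o(1)<1/2$, and the same bound holds on some fixed instance. This contradiction shows that $Q>mM/16\ge MH/320$ and completes the proof of Theorem 2. □

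### 4.3. Deterministic selection

For $k=1$, randomization is unnecessary. Record for each subset the smallest edge it has returned, initially 1, and always call a subset with the largest record. The record of the good subset never falls below $\rho$, so every other subset returns an edge below $\rho$ at most once. By (3), at most $T_0+M$ iterations are needed. The situation changes at $k=2$.

**Theorem 3.** *Fix $k$. Given $k$ and $\rho$, a deterministic booster can reach zero training error under the $(k,\rho)$-condition with $O(T_0+MT_0^{1-1/k})$ calls. Conversely, there is an absolute constant $C'$ such that, for $M\ge k$, $\rho\le1/(4k)$ and $n\ge\rho^{-C'}$, every deterministic booster needs $\Omega(T_0+MT_0^{1-1/k})$ calls for some base learner satisfying the condition. The implied constants depend only on $k$.*

*Proof.* For the upper bound, split the subsets into $g=\lceil T_0^{1/k}\rceil$ groups of size at most $\lceil M/g\rceil$. A *block* is a union of at most $k$ groups. There are at most $g^k\le2^kT_0$ nonempty blocks, and one of them contains the support of $\mathbf q$.

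Go through the blocks in order. At the current weighting, call every subset of the current block. If the best edge is at least $\rho$, make the AdaBoost.MH step and repeat. Otherwise move to the next block. By (4), a block containing the support of $\mathbf q$ is never left. By (3), there are at most $T_0+1$ steps. The number of calls is at most $(T_0+1+2^kT_0)\,k\lceil M/g\rceil$, as required.

For the lower bound, take the vectors $\mathbf a_1,\dots,\mathbf a_N$ of Lemma 4 with $\sigma=k\rho$ and $\zeta=1/2$. For large $C'$ we have $N\le17L/\sigma^2$, and a successful vote needs at least $L/(3\sigma^2)$ of the vectors. Let every $\mathcal H_j$ consist of these vectors and their negatives. The *type* of a weighting is the first $t$ for which $\mathbf a_t$ has edge at least $\sigma$. Such a $t$ exists by averaging.

Given sets $F_1,\dots,F_N\subseteq\{1,\dots,M\}$, define a base learner as follows. On a call $(j,\mathbf w)$ with $\mathbf w$ of type $t$, it returns $\mathbf a_t$ if $j\notin F_t$. If $j\in F_t$, it returns whichever of $\pm\mathbf a_1$ has nonnegative edge.

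Let $m=\lceil MN^{-1/k}\rceil-1$. Simulate the booster, placing in $F_t$ the first $m$ distinct subsets that it calls with a weighting of type $t$, or all of them if there are fewer. The final sets define a fixed base learner consistent with the simulation.

Since $Nm^k<M^k$, some tuple $(j_1,\dots,j_k)$ is contained in no $F_t$. Under every weighting, one of its members returns an edge of at least $k\rho$. Giving mass $1/k$ to each entry of the tuple verifies (4).

Obtaining any vector other than $\pm\mathbf a_1$ takes at least $m+1\ge\max\{1,MN^{-1/k}\}$ calls of the corresponding type. A successful booster therefore makes at least

$$\Big(\frac L{3\sigma^2}-1\Big)\max\{1,MN^{-1/k}\}=\Omega\big(T_0+MT_0^{1-1/k}\big)$$

calls. □

## 5. Discussion and Conclusions

Bandit-driven boosting does not need a subset that is a weak learner by itself. Under the ordinary weak-learning assumption, it keeps the iteration bound of full search, including the leading constant, up to an additive term of order $MH$. No booster that outputs a weighted vote can avoid that term. Randomization matters as soon as two subsets share the work: for $k=2$ and fixed confidence, the bandit needs $O(T_0+M)$ calls, whereas deterministic selection needs $\Omega(T_0+M\sqrt{T_0})$.

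Several questions remain. We do not claim that the powers of $\lambda$ or the dependence on $\delta$ in (5) are optimal. The lower bound of Theorem 3 uses an inexact base learner, so it does not settle the deterministic complexity for exact ones. Finally, all our results count base-learner calls in the worst case. They leave out the cost of computing $z$ in Figure 1, and we have not evaluated the algorithm experimentally.
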